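\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\DA}{\mathrm{DA}}
\newcommand{\BM}{\mathrm{BM}}
\newcommand{\ABM}{\mathrm{ABM}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\UU}{\mathbb{U}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Displacement in School Choice: Short Proofs for Comparing Deferred Acceptance with the Boston Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mennle and Seuken proved two theorems that compare \emph{Deferred Acceptance (DA)} with the classic \emph{Boston mechanism (BM)} and the \emph{adaptive Boston mechanism (ABM)} under truthful reporting. First, for any distribution of priorities, BM rank dominates DA if the two are comparable. Second, under a single uniform lottery, DA rank dominates ABM at a vanishing share of preference profiles in large markets with as many seats as students, where either the number of schools is fixed and at least three, or every school has one seat. We give short proofs of both theorems by counting the students whom DA accepts and later \emph{displaces}. The first theorem follows from one identity for this count. The second then requires only a look at the first two rounds of DA.
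\end{abstract}

\section{Introduction}

A school district that assigns seats by preference is often judged by how many students receive their first choice, how many their second, and so on. \citet{MS} compared three common mechanisms by these numbers, taking the reported preferences to be true. This paper gives simpler proofs of their two theorems.

\subsection{Final and Tentative Acceptance}

Under Deferred Acceptance (DA), a school may take back a seat when an applicant with higher priority arrives. Under the classic Boston mechanism (BM), it may not. The first theorem of Mennle and Seuken says that DA never strictly rank dominates BM. Their proof decomposes both mechanisms into a first round and a reduced market with altered preferences and capacities, and it proceeds by induction over these markets. A further lemma handles random priorities, and a result of \citet{Harless} handles priorities that differ across schools.

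\subsection{The Adaptive Boston Mechanism in Large Markets}

The adaptive Boston mechanism (ABM) lets students pass over schools that are already full. DA can strictly rank dominate this variant, but the second theorem says that this is rare in two kinds of large markets. For a fixed number of schools, the original proof distinguishes five patterns of demand. For schools with one seat each, it estimates a double sum that involves Stirling numbers of the second kind.

\subsection{A Motivating Example}

Both of our ideas are visible in a market from \citet[Example~3]{MS}. Schools $a,b,c$ have one seat each, and the preferences are
\[
P_1,P_2:\ a\succ b\succ c,\qquad P_3:\ b\succ c\succ a.
\]
Let all schools use the priority order $1\succ2\succ3$. In round~1, student~1 is accepted at $a$ and student~3 at $b$. In round~2, student~2 applies to $b$. BM rejects her, whereas DA \emph{displaces} student~3. The numbers of first, second, and third choices end up as $(2,0,1)$ under BM and $(1,2,0)$ under DA. The first gap between these vectors is exactly the number of students displaced at that rank.

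Under the order $3\succ1\succ2$, nobody is displaced. However, $b$ still has too many candidates in round~2. Moving student~3 to the bottom of the order leaves round~1 unchanged and turns this excess into a displacement.

\subsection{Contributions}

We show that both observations hold in general. The first (Lemma~\ref{lem:identity}) yields the comparison of BM and DA for all priority distributions at once (Theorem~\ref{thm:bm}). It needs no reduced markets and no outside result, not even the stability of DA.

The second (Lemma~\ref{lem:round}) reduces the comparison of ABM and DA in both kinds of large markets to one event in round~2 (Theorem~\ref{thm:abm}). Its probability is controlled by a single binomial term, which replaces both the five cases and the double sum. The argument applies to every lottery that can produce every single priority order, and it does not need the original assumption that all capacities grow when the schools are fixed. Like the original proof, it needs at least three schools; with fewer, the statement is false (Remark~\ref{rem:two}).

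\section{Related Work}

DA is due to \citet{GS}. \citet{AS} introduced the study of DA and BM as school choice mechanisms, and \citet{Featherstone} formalized rank dominance.

Both theorems belong to \citet{MS}, and we keep several of their ideas. They compare BM and DA at the first rank where the rank distributions differ. For the limit result, they count only first choices, condition on them, and look for one priority order under which DA loses a first choice. Lemma~\ref{lem:round} puts two of their observations into a common form: the \emph{overlap} condition for unit capacities, and the exact filling of open seats when just one school is over-demanded. \citet{Harless} compared BM and DA for fixed priorities. We rely on the account of Mennle and Seuken, who describe his proof as essentially analogous to theirs.

The closest later work is by \citet{PW}. For unit capacities, uniformly random preferences, and a fixed single priority order, they use variance bounds to show that the fraction of first choices converges in probability to $1-1/e$ under both Boston mechanisms and to $1/2$ under serial dictatorship. Since DA is a serial dictatorship for such priorities, this gives another route to case~2 of Theorem~\ref{thm:abm}, and it also gives the size of the gap. Our argument does not measure the gap, but it computes no moments and covers case~1 as well. \citet{Ortega} studies a different statistic, the expected average rank, for all three mechanisms.

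Our remaining ingredients are familiar. \citet{CK} treat BM and DA as members of one family that differ in when acceptances become final. Students who are accepted and later rejected are central to the efficiency analysis of \citet{Kesten}. Revealing random preferences only when they are needed is the principle of deferred decisions \citep{Knuth}.

\section{Preliminaries}

\paragraph{Preferences.}
A \emph{setting} $(N,M,q)$ consists of $n$ students, $m$ schools, and capacities $q_j\ge1$ with $\sum_{j\in M}q_j\ge n$. A \emph{preference profile} $P$ gives each student a strict order over all schools. Her $k$th choice has \emph{rank} $k$. A school is \emph{demanded} if it is somebody's first choice.

\paragraph{Priorities.}
A \emph{priority profile} $\pi$ gives each school a strict order over the students. It is \emph{single} if all schools use the same order. A \emph{priority distribution} $\PP$ is a lottery over priority profiles. It \emph{supports all single priority profiles} if each of them has positive probability. The uniform distribution $\UU$ on single priority profiles is an example.

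\paragraph{Mechanisms.}
All three mechanisms proceed in rounds. In each round, every student without a seat applies to one school.
\begin{itemize}
\item Under DA, she applies to her best school that has not yet rejected her. The \emph{candidates} at school $j$ are the students it holds and its new applicants. It holds the $q_j$ candidates of highest priority (all of them if there are fewer) and rejects the rest.
\item Under BM, she applies to her $t$th choice in round $t$. Each school keeps the students it holds, gives its open seats to new applicants by priority, and rejects the rest.
\item Under ABM, she applies to her best school with an open seat. Schools act as under BM.
\end{itemize}
The assignment is final once everybody has a seat, and we regard all later rounds as empty. For a mechanism $\varphi$, we write $\varphi^{\PP}(P)$ for the random assignment obtained by drawing $\pi$ from $\PP$.

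\section{Comparison by Rank Dominance}

\subsection{Rank Distributions and Displacements}

\begin{definition}[Rank Dominance]
Fix $P$. For a random assignment $x$, let $d_k^x$ be the expected number of students assigned to their $k$th choice, and let $c_k^x=d_1^x+\dots+d_k^x$. Then $x$ (weakly) \emph{rank dominates} $y$ if $c_k^x\ge c_k^y$ for all $k$, and it does so \emph{strictly} if also $c^x\ne c^y$. Two assignments are \emph{comparable} if one of them rank dominates the other.
\end{definition}

\begin{definition}[Displacement]
A student is \emph{displaced at rank $k$} in a run of DA if her $k$th choice holds her at the end of some round and rejects her in a later round. Given $P$ and $\PP$, let $\delta_k$ be the expected number of students displaced at rank $k$.
\end{definition}

\subsection{Comparing BM and DA}

The first comparison holds in every setting.

\begin{theorem}[{\citealp[Theorem~1]{MS}}]\label{thm:bm}
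Let $P$ be a preference profile and $\PP$ a priority distribution such that $\BM^{\PP}(P)$ and $\DA^{\PP}(P)$ are comparable. Then $\BM^{\PP}(P)$ rank dominates $\DA^{\PP}(P)$.
\end{theorem}

\begin{proof}[Proof Outline (formal proof in Appendix~\ref{app:bm})]
Take the smallest $k$ with $\delta_k>0$, if there is one. The two mechanisms agree during the first $k$ rounds. Afterwards, DA loses $\delta_k$ students at rank $k$ in expectation, gains none there, and changes nothing at better ranks.
\end{proof}

\subsection{Comparing ABM and DA}

The analogue of Theorem~\ref{thm:bm} fails for ABM \citep[Example~1]{MS}, so the second comparison is a limit statement.

\begin{theorem}[{cf.\ \citealp[Theorem~2]{MS}}]\label{thm:abm}
Consider a sequence of settings with $n\to\infty$ students and exactly $n$ seats, in which
\begin{enumerate}
\item either the number of schools is a constant $m\ge3$,
\item or there are $n$ schools with one seat each.
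\end{enumerate}
In each setting, let $\PP$ support all single priority profiles (for instance, $\PP=\UU$). Then the share of preference profiles $P$ at which $\DA^{\PP}(P)$ weakly rank dominates $\ABM^{\PP}(P)$ tends to $0$.
\end{theorem}

\begin{proof}[Proof Outline (formal proof in Appendix~\ref{app:abm})]
Dominance forces $\delta_1=0$, and then no demanded school can reject anybody in round~2. For typical first choices, the applicants of round~2 would have to fill the open seats exactly (case~1) or avoid all demanded schools (case~2). Both are unlikely.
\end{proof}

\begin{remark}\label{rem:two}
The condition $m\ge3$ is absent from the original statement but is assumed in its proof \citep[Claim~3]{MS}. It is necessary. With $n$ seats and at most two schools, any students rejected in round~1 exactly fill the other school, so DA and ABM coincide at every profile.
\end{remark}

\section{Conclusion}

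DA follows BM until it takes back a seat. The best rank at which it does so is the first rank at which the two rank distributions differ, and the difference there favors BM. At rank~1, the same count applies to ABM. In the large markets of Theorem~\ref{thm:abm}, almost every preference profile admits a priority order under which a first choice is taken back as early as round~2.

\begin{thebibliography}{99}

\bibitem[Abdulkadiro\u{g}lu and S\"onmez(2003)]{AS}
Abdulkadiro\u{g}lu, A., and T. S\"onmez (2003). School choice: A mechanism design approach. \emph{American Economic Review} 93(3), 729--747.

\bibitem[Chen and Kesten(2017)]{CK}
Chen, Y., and O. Kesten (2017). Chinese college admissions and school choice reforms: A theoretical analysis. \emph{Journal of Political Economy} 125(1), 99--139.

\bibitem[Featherstone(2011)]{Featherstone}
Featherstone, C. (2011). A rank-based refinement of ordinal efficiency and a new (but familiar) class of ordinal assignment mechanisms. Working paper.

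\bibitem[Feller(1968)]{Feller}
Feller, W. (1968). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~I, 3rd ed. Wiley.

\bibitem[Gale and Shapley(1962)]{GS}
Gale, D., and L. S. Shapley (1962). College admissions and the stability of marriage. \emph{American Mathematical Monthly} 69(1), 9--15.

\bibitem[Harless(2015)]{Harless}
Harless, P. (2015). Working paper on immediate acceptance, as cited by Mennle and Seuken. See also: A school choice compromise: Between immediate and deferred acceptance. MPRA Paper 61417, 2014.

\bibitem[Kesten(2010)]{Kesten}
Kesten, O. (2010). School choice with consent. \emph{Quarterly Journal of Economics} 125(3), 1297--1348.

\bibitem[Knuth(1976)]{Knuth}
Knuth, D. E. (1976). \emph{Mariages stables et leurs relations avec d'autres probl\`emes combinatoires}. Presses de l'Universit\'e de Montr\'eal.

\bibitem[Mennle and Seuken(2014)]{MS}
Mennle, T., and S. Seuken (2014). Trade-offs in school choice: Comparing Deferred Acceptance, the classic and the adaptive Boston mechanism. arXiv:1406.3327. Numbering follows the version of July 2017.

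\bibitem[Ortega(2026)]{Ortega}
Ortega, J. (2026). Asymptotic equivalence of immediate and deferred acceptance. arXiv:2607.24970.

\bibitem[Pritchard and Wilson(2023)]{PW}
Pritchard, G., and M. C. Wilson (2023). Asymptotic welfare performance of Boston assignment algorithms. \emph{Stochastic Systems} 13(2), 247--270.

\end{thebibliography}

\appendix
\section*{APPENDIX}

\section{Proof of Theorem~\ref{thm:bm}}\label{app:bm}

Write $x=\BM^{\PP}(P)$ and $y=\DA^{\PP}(P)$.

\begin{lemma}\label{lem:identity}
If $\delta_l=0$ for all $l<k$, then $d_k^x-d_k^y=\delta_k$.
\end{lemma}

\begin{proof}
Fix $\pi$ with $\PP[\pi]>0$, so that nobody is displaced at a rank $l<k$. A student who is held before round $t$ is at one of her top $t-1$ choices. Hence nobody is displaced in rounds $1,\dots,k$.

In these rounds DA therefore acts as BM does: schools keep the students they hold, and the applicants of round $t$, having been rejected in every earlier round, apply to their $t$th choices. So after round $k$, the students whom DA holds at their $k$th choice are exactly those who receive their $k$th choice under BM.

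Nobody joins this group later, because students held at a better rank stay there, and all others have already applied to their $k$th choice. Those who leave it are the students displaced at rank $k$. Averaging over $\pi$ gives the identity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bm}]
If all $\delta_k$ are zero, then $d^x=d^y$ by Lemma~\ref{lem:identity}, and $x$ rank dominates $y$. Otherwise, let $k$ be smallest with $\delta_k>0$. Lemma~\ref{lem:identity}, applied at ranks $1,\dots,k$, gives $c_k^x-c_k^y=\delta_k>0$. Thus $y$ does not rank dominate $x$. Since the two are comparable, $x$ rank dominates $y$.
\end{proof}

\section{Proof of Theorem~\ref{thm:abm}}\label{app:abm}

Run DA with the single priority order $1\succ\dots\succ n$. Let $E$ be the set of preference profiles at which no demanded school rejects anybody in round~2 of this run.

\begin{lemma}\label{lem:round}
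If $\PP$ supports all single priority profiles and $\DA^{\PP}(P)$ weakly rank dominates $\ABM^{\PP}(P)$, then $P\in E$.
\end{lemma}

\begin{proof}
ABM and BM assign first choices only in their common first round. By Lemma~\ref{lem:identity} with $k=1$, DA assigns $\delta_1$ fewer of them in expectation. Dominance therefore implies $\delta_1=0$.

Suppose that a demanded school $j$ rejects somebody in round~2. Move the students with first choice $j$ to the bottom of the priority order, keeping their relative order. Round~1 compares only students with the same first choice, so its outcome is unchanged, and so are the applications in round~2. Thus $j$ again has more than $q_j$ candidates in round~2, and it rejects the one of lowest priority. This is now a student it held from round~1, because it holds at least one such student and no new applicant ranks $j$ first. She is displaced at rank~1 under a priority profile of positive probability, contradicting $\delta_1=0$.
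\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:abm}]
Draw $P$ uniformly at random. By Lemma~\ref{lem:round}, it suffices to show that $\Pr[E]\to0$. Fix an integer $L\ge1$, and let $n\ge L$.

Reveal only the first choices. They determine round~1, which leaves some number $r$ of students rejected. Since there are $n$ seats, it also leaves exactly $r$ seats open. Given the first choices, the $r$ rejected students apply independently in round~2, each to a uniformly random school other than her first choice.

\medskip\noindent\textbf{Case 1 (fixed $m\ge3$).}
Let $\beta(t,p)$ be the largest point probability of the binomial distribution $\mathrm{Bin}(t,p)$. We use the standard fact that $\beta(t,p)\to0$ as $t\to\infty$ for fixed $0<p<1$ \citep[Chapter~VII]{Feller}.

Suppose that every school is demanded and $r\ge L$. Then $E$ requires the $r$ applicants to fill the $r$ open seats exactly. Take a school with an open seat. It rejected nobody in round~1, so its number of new applicants is $\mathrm{Bin}(r,\frac1{m-1})$. This number must equal its number of open seats, so $E$ has conditional probability at most $\beta(r,\frac1{m-1})$.

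It remains to bound the probability that the supposition fails. The number $f_j$ of students with first choice $j$ is $\mathrm{Bin}(n,\frac1m)$, so a given school $j$ is not demanded with probability $(1-\frac1m)^n$. Moreover, $r\ge|f_j-q_j|$, since $j$ either rejects $f_j-q_j$ students or has $q_j-f_j$ open seats. Hence $r<L$ confines $f_j$ to fewer than $2L$ values. Altogether,
\[
\Pr[E]\ \le\ m\left(1-\tfrac1m\right)^n+2L\,\beta\!\left(n,\tfrac1m\right)+\sup_{t\ge L}\beta\!\left(t,\tfrac1{m-1}\right).
\]
Let $n\to\infty$ and then $L\to\infty$. The last term vanishes because $m\ge3$ gives $0<\frac1{m-1}<1$.

\medskip\noindent\textbf{Case 2 (one seat per school).}
The $w=n-r\ge1$ demanded schools are full after round~1. So $E$ requires all $r$ applicants to choose among the other $r$ schools. For $r\ge1$, this has conditional probability
\[
\left(\frac{r}{n-1}\right)^{r}=\left(1+\frac{w-1}{r}\right)^{-r}\le\frac1w,
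\]
by Bernoulli's inequality $(1+z)^r\ge1+rz$ for $z\ge0$. The event $r=0$ has probability $n!/n^n\le1/n$. The event $w<L$ requires two of the students $1,\dots,L$ to share a first choice, which has probability at most $L^2/n$. Altogether,
\[
\Pr[E]\ \le\ \frac1n+\frac{L^2}{n}+\frac1L.
\]
Again, let $n\to\infty$ and then $L\to\infty$.
\end{proof}

\end{document}
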